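# A SHORT PROOF OF THE SELECTION THEOREM FOR THE SANDWICH ESTIMATOR IN LINEAR MIXED MODELS, WITH A CORRECTED COVARIANCE

Claude

*Autonomous unpublished manuscript*

*Abstract:* The sandwich estimator of Ahn, Zhang, and Lu (2012) selects random effects by rescaling a moment estimate of their covariance matrix. We give a short proof of its root-$m$ consistency, selection consistency, and asymptotic normality, for $m$ independent subjects and a fixed number of effects, under the original moment, design, and tuning conditions. One comparison of objective values gives the rate. One stationarity identity gives both sparsity and a linear expansion. The required facts about the initial estimator are proved as well. Normality is obtained for the unconstrained initial estimator, under identically distributed random effects and errors or under a Lindeberg condition; examples show that it can fail otherwise. The limiting covariance printed in the original paper omits a cross term and is wrong in general, so we prove the theorem with the correct matrix.

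*Key words and phrases:* Asymptotic normality, linear mixed model, nonnegative garrote, selection consistency, variance component selection.

## 1. Introduction

Measurements taken on the same subject are usually correlated, and the linear mixed model (Laird and Ware (1982)) attributes this correlation to coefficients that vary between subjects. With $n_i$ measurements on subject $i$, the model is

$$Y_i=X_i\beta+Z_i\gamma_i+\varepsilon_i,\qquad i=1,\ldots,m. \tag{1.1}$$

Here $X_i$ and $Z_i$ are $n_i\times p$ and $n_i\times q$ design matrices with rows $X_{ij}^T$ and $Z_{ij}^T$, the random effects $\gamma_i$ have covariance matrix $\Sigma=[\sigma_{st}]$, and $\varepsilon_i$ is the error vector. To select random effects is to decide which diagonal entries of $\Sigma$ are zero.

Bayesian methods (Chen and Dunson (2003)) and penalized likelihood (Bondell, Krishna, and Ghosh (2010)) address this problem under normality; see Müller, Scealy, and Welsh (2013) for a review. Ahn, Zhang, and Lu (2012), henceforth AZL, avoided normality by using a moment loss. Their sandwich estimator is a matrix version of the nonnegative garrote (Breiman (1995)), whose consistency in linear regression was studied by Zou (2006) and Yuan and Lin (2007). Unlike the regression garrote, it has a nonconvex objective. Recently, Chen, Wang, and Yu (2026) combined the moment loss with a convex penalty and proved finite-sample support recovery for a version with known $\beta$, under irrepresentability and tail conditions. That result concerns a different estimator.

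The main result of AZL is their Theorem 4, on sparsity and asymptotic normality, together with the rate in their Theorem 3. The only proof we know is the original one, which follows the scheme of Fan and Li (2001). It reparameterizes by standard deviations, looks for a local minimizer in a shrinking ball, and expands the score in the parameter and in two initial estimators. It needs a Hessian term to dominate, although the limiting Hessian is only shown to be positive semi-definite. It also rests on two lemmas whose proofs are omitted.

Our proof needs no reparameterization, localization, Hessian, or expansion of the score. The loss is exactly a squared distance from the initial estimator. Comparing the minimizer with one explicit point gives the rate, and rescaling one coordinate of the minimizer gives the rest. The argument covers every global minimizer, and until the final appeal to a central limit theorem its only probabilistic input is the rate of the initial estimator. The devices themselves are familiar. Centering a quadratic loss at an initial estimator is the idea of Wang and Leng (2007). The comparison is the "basic inequality" of lasso theory (Bühlmann and van de Geer (2011, Chap. 6)), and first-order conditions are the usual route to sparsity, as in Zou (2006).

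The statement in AZL needs two repairs. Its covariance formula is false in general, and its normality claim requires more of the $\gamma_i$ than common first and second moments. We give a counterexample for each point. The estimator, the conditions on the tuning parameter, the rate, and the sparsity conclusion are unchanged.

Section 2 treats the initial estimator and Section 3 the sandwich estimator. Section 4 gives the examples, and Section 5 a brief discussion. Proofs are collected in the Appendix.

## 2. Initial Moment-based Estimator

True values carry the subscript $o$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. The vector $\kappa=\mathrm{vech}(\Sigma)$ lists the distinct entries of a symmetric matrix $\Sigma$. We index such vectors by pairs, with $w_{st}=w_{ts}$. Define $Z^*_{ijk}$ by requiring $Z_{ijk}^{*T}\kappa=Z_{ij}^T\Sigma Z_{ik}$ for all symmetric $\Sigma$.

Let $\widetilde\beta$ be the ordinary least squares estimator, and put $\widetilde Y_{ijk}=(Y_{ij}-X_{ij}^T\widetilde\beta)(Y_{ik}-X_{ik}^T\widetilde\beta)$. As in (2.3) of AZL, the initial estimator $\widetilde\kappa=\mathrm{vech}(\widetilde\Sigma)$ is the unconstrained minimizer of

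$$L_0(\kappa)=\sum_{i=1}^m\sum_{j<k}\big(\widetilde Y_{ijk}-Z_{ijk}^{*T}\kappa\big)^2 .$$

Write $\eta_i=Z_i\gamma_i+\varepsilon_i$ and

$$W=\sqrt m(\widetilde\kappa-\kappa_o),\qquad \zeta_i=\sum_{j<k}Z^*_{ijk}\big(\eta_{ij}\eta_{ik}-Z_{ijk}^{*T}\kappa_o\big),\qquad A_{2m}=\frac1m\sum_{i=1}^m\sum_{j<k}Z^*_{ijk}Z_{ijk}^{*T}.$$

The dimensions $p$ and $q$ and the sequence of design matrices are fixed. We use the following conditions.

**(C1)** The vectors $\gamma_1,\varepsilon_1,\gamma_2,\varepsilon_2,\ldots$ are independent with mean zero, $\mathrm{var}(\gamma_i)=\Sigma_o$, and $\mathrm{var}(\varepsilon_i)=\sigma_\varepsilon^2I_{n_i}$ with $\sigma_\varepsilon^2>0$.

**(C2)** The following limits are finite and positive definite:

$$A_1=\lim\frac1m\sum_{i=1}^mX_i^TX_i,\qquad B_1=\lim\frac1m\sum_{i=1}^m\mathrm{var}(X_i^T\eta_i),$$

$$A_2=\lim A_{2m},\qquad B_2=\lim\frac1m\sum_{i=1}^m\mathrm{var}(\zeta_i).$$

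**(C3)** The $\gamma_i$ are identically distributed. Either the vectors $\varepsilon_i$ have only finitely many different laws (for instance, they are iid), or the scalars $\varepsilon_{ij}$ are iid.

Condition (C1) is the model of AZL, with independence between subjects and positivity of the error variance made explicit. Condition (C2) is the hypothesis of their Theorems 3 and 4. Condition (C3) is used only for normality. We do not require bounded covariates, bounded $n_i$, or further moments.

**Lemma 1.** *Under* (C1) *and* (C2),

$$W=A_2^{-1}m^{-1/2}\sum_{i=1}^m\zeta_i+o_p(1)=O_p(1).$$

**Lemma 2.** *Assume* (C1) *and* (C2). *If* (C3) *holds, or if the $\zeta_i$ satisfy Lindeberg's condition, then*

$$W\to N(0,V)\ \text{ in distribution},\qquad V=A_2^{-1}B_2A_2^{-1}. \tag{2.1}$$

Random covariates are covered by conditioning, provided the conditions hold for almost every covariate sequence with nonrandom limits. If whole subjects are iid, then so are the $\zeta_i$, and (2.1) follows from Lemma 1 without (C3).

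## 3. Sandwich Estimator

For $D=\mathrm{diag}(d_1,\ldots,d_q)$ with all $d_t\ge0$, and $\lambda=\lambda_m\ge0$, let

$$Q_R(D)=L_0\big(\mathrm{vech}(D\widetilde\Sigma D)\big)+\lambda\sum_{t=1}^qd_t .$$

A global minimizer $\widehat D$ exists, since $Q_R$ is continuous and coercive when $\lambda>0$, and $D=I$ is a minimizer when $\lambda=0$. The sandwich estimator is $\widehat\Sigma=\widehat D\widetilde\Sigma\widehat D$, and $\widehat\kappa=\mathrm{vech}(\widehat\Sigma)$.

Put $\|w\|_m^2=w^TA_{2m}w$. By (C2), this norm is equivalent to the Euclidean norm uniformly for large $m$. Since $\widetilde\kappa$ is a least squares solution,

$$Q_R(D)=L_0(\widetilde\kappa)+m\big\|\mathrm{vech}(D\widetilde\Sigma D)-\widetilde\kappa\big\|_m^2+\lambda\sum_{t=1}^qd_t . \tag{3.1}$$

### 3.1. Theoretical properties

Order the effects so that $\sigma_{tt,o}>0$ exactly for $t\in S=\{1,\ldots,b\}$. The rows and columns of $\Sigma_o$ outside $S$ are then zero. Let $\psi_t=\{\max(\sigma_{tt},0)\}^{1/2}$ and $\psi_S=(\psi_1,\ldots,\psi_b)^T$, with the same notation for estimates.

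Let $u_t$ be the $t$th unit vector of $\mathbb R^q$, and $U_t=u_tu_t^T$. The limit law involves three matrices.

- The projection $\Pi$ sets $w_{st}$ to zero when $s,t\in S$, and keeps the other entries of $w$.
- The derivative $G$ of $\kappa\mapsto\psi_S$ at $\kappa_o$ is given by $(Gw)_t=w_{tt}/(2\psi_{t,o})$ for $t\in S$.
- The matrix $J$ has columns $\mathrm{vech}(U_t\Sigma_o+\Sigma_oU_t)/\psi_{t,o}$ for $t\in S$. It describes how $\kappa$ moves when standard deviations change and correlations do not.

We have $GJ=I_b$, so $J$ has full column rank, and $\Pi J=0$. Define

$$C=(J^TA_2J)^{-1}J^TA_2,\qquad \Lambda=G+C\Pi,\qquad T_*=\Lambda V\Lambda^T. \tag{3.2}$$

Then $CJ=\Lambda J=I_b$, and in particular $T_*$ is positive definite.

**Theorem 1** (Root-$m$ Consistency)**.** *Assume* (C1), (C2), *and $\lambda=O(\sqrt m)$. For any choice of global minimizer $\widehat D$, we have $\|\widehat\kappa-\kappa_o\|=O_p(m^{-1/2})$.*

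**Theorem 2** (Selection Consistency and Asymptotic Normality)**.** *Assume* (C1), (C2), *$\lambda\to\infty$, and $\lambda/\sqrt m\to0$. Let $\widehat D$ be any global minimizer, or any local minimizer for which $\widehat\kappa$ is root-$m$ consistent.*

(a) *With probability tending to one, $\widehat d_t=\widehat\psi_t=0$ for all $t>b$.*

(b) *We have $\sqrt m(\widehat\psi_S-\psi_{S,o})=\Lambda W+o_p(1)$. Hence, whenever* (2.1) *holds, and in particular under* (C3),

$$\sqrt m(\widehat\psi_S-\psi_{S,o})\to N(0,T_*)\quad\text{in distribution.}$$

### 3.2. Comparison with the published covariance

At their (A.13), AZL give the covariance as

$$T=H_1^{-1}(F_1+E_1VE_1^T)H_1^{-1}.$$

Here $F_1$ is the limiting variance of the score for $\psi_S$, and $H_1$ and $E_1$ are the limiting derivatives of that score in $\psi_S$ and $\widetilde\kappa$, all normalized by $m$. Their fitted matrix has entries $\widetilde\sigma_{st}\psi_s\psi_t/(\widetilde\psi_s\widetilde\psi_t)$ on $S\times S$ and zero elsewhere. At the true values, its derivatives in $\psi_S$ and $\widetilde\kappa$ are $J$ and $I-\Pi-JG$. Thus

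$$H_1=2J^TA_2J,\qquad F_1=4J^TB_2J,\qquad E_1=2J^TA_2(I-\Pi-JG),$$

and

$$T=CVC^T+(\Lambda-C)V(\Lambda-C)^T. \tag{3.3}$$

This would be the limiting variance of $\Lambda W=CW+(\Lambda-C)W$ if the two summands were uncorrelated. The omitted part,

$$T_*-T=CV(\Lambda-C)^T+(\Lambda-C)VC^T,$$

is the usual cross term of two-step estimation (Newey and McFadden (1994, Sec. 6)). It vanishes when $b=1$, because then $\Lambda=C$. It also vanishes when $B_2$ is proportional to $A_2$, because $(\Lambda-C)J=0$. Example 1 shows that it need not vanish even for Gaussian data.

### 3.3. Constrained initial estimator

The theory in AZL uses (2.1), which concerns $\widetilde\Sigma$. For computation, they suggest the minimizer $\overline\Sigma$ of $L_0$ over positive semi-definite matrices. Our proof covers this choice too. Write $\overline W=\sqrt m(\overline\kappa-\kappa_o)$.

**Proposition 1.** *If $D\widetilde\Sigma D$ is replaced by $D\overline\Sigma D$ in the definitions of $Q_R$ and $\widehat\Sigma$, then Theorems* 1 *and* 2(a) *hold under the same assumptions. The expansion in Theorem* 2(b) *becomes*

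$$\sqrt m(\widehat\psi_S-\psi_{S,o})=\Lambda W+(\Lambda-C)(\overline W-W)+o_p(1). \tag{3.4}$$

If $\Sigma_o$ is positive definite, then $\overline W=W$ with probability tending to one, and the limit law is unchanged. Otherwise the extra term can matter, as in Example 3.

## 4. Examples

In each example $n_i=2$, $X_{ij}=1$, and the errors are independent standard normal. Conditions (C1) and (C2) hold, and $\lambda$ is as in Theorem 2. The proofs in the Appendix do not use this section.

**Example 1.** (The Published Covariance) Let $q=b=2$ and $\gamma_i\sim N(0,I_2)$. Let $(Z_{i1},Z_{i2})$ cycle through $(u_1,u_1)$, $(u_1,u_1+u_2)$, and $(u_2,u_2)$. In the coordinates $\mu=(w_{11},\,w_{11}+w_{12},\,w_{22})$, we have $w^TA_2w=\|\mu\|^2/3$, and the columns of $J$ are $(2,2,0)^T$ and $(0,0,2)^T$. Hence

$$(\Lambda w)_1=\frac{\mu_1}2,\qquad (Cw)_1=\frac{\mu_1+\mu_2}4,\qquad ((\Lambda-C)w)_1=\frac{\mu_1-\mu_2}4 .$$

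The product $\eta_{i1}\eta_{i2}$ has variance $2\cdot2+1=5$ for the first design and $2\cdot3+1=7$ for the second. For $w\sim N(0,V)$, the coordinates $\mu_1$ and $\mu_2$ are therefore independent with variances $15$ and $21$. The limiting variance of $\sqrt m(\widehat\psi_1-1)$ is $15/4$, whereas (3.3) gives $36/16+36/16=9/2$. This holds for either initial estimator.

**Example 2.** (Non-identical Distributions) Let $q=b=1$ and $Z_{ij}=1$. Take $\gamma_i$ symmetric with $\gamma_i^2=1+v_i$, where $v_i=i^{1/2}$ with probability $1/(i+1)$ and $v_i=-i^{-1/2}$ otherwise. Then $Ev_i=0$ and $Ev_i^2=1$. The variable $\zeta_i=v_i+\gamma_i(\varepsilon_{i1}+\varepsilon_{i2})+\varepsilon_{i1}\varepsilon_{i2}$ satisfies

$$E\zeta_i^2=4,\qquad E\zeta_i^3=i^{1/2}+O(1),\qquad E\zeta_i^4=O(i).$$

So $m^{-1/2}\sum_i\zeta_i$ has mean zero, bounded fourth moment, and third moment tending to $2/3$. It has no normal limit, and neither does $\sqrt m(\widehat\psi_1-1)=W/2+o_p(1)$. Thus (C1) and (C2) alone do not give normality.

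**Example 3.** (Constrained Initial Estimator) Let $q=3$ and $\gamma_i\sim N(0,\mathrm{diag}(1,1,0))$. Extend the cycle of Example 1 by $(u_1,u_3)$, $(u_2,u_3)$, and $(u_3+u_1,u_3-u_1)$. Extend $\mu$ by $(w_{13},\,w_{23},\,w_{33}-w_{11})$. Then $w^TA_2w=\|\mu\|^2/6$, the first column of $J$ is $(2,2,0,0,0,-2)^T$, and $((\Lambda-C)w)_1=(\mu_1-\mu_2)/6$.

The feasible set for $\overline W$ lies in the half-space $w_{33}=\mu_1+\mu_6\ge0$. By the Schur complement criterion, it comes within $O(m^{-1/2})$ of every point in a given bounded part of this half-space. Hence $\overline W$ is, up to $o_p(1)$, the projection of $W$ onto the half-space, as in Chernoff (1954). That projection adds $\max(-W_{33},0)/2$ to each of $\mu_1$ and $\mu_6$. By (3.4),

$$\sqrt m(\widehat\psi_1-1)=(\Lambda W)_1+\max(-W_{33},0)/12+o_p(1).$$

The limit has positive mean, so it is not a centered normal law.

## 5. Discussion

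Both parts of Theorem 2 come from the identity (A.5) below, and each tuning condition has one role in it. For a null effect, $\lambda\to\infty$ leaves $\widehat d_t=0$ as the only possibility. For an important effect, $\lambda/\sqrt m\to0$ turns the identity into a least squares normal equation.

The expansion also shows that $\widehat\psi_S$ differs from $\widetilde\psi_S$, to first order, only by $C\Pi W/\sqrt m$. This is the adjustment for the entries that were set to zero, and standard errors should account for it through $T_*$. As in AZL, our results concern fixed $p$ and $q$ and a prescribed sequence $\lambda$. They do not cover tuning by BIC.

## Appendix

**Proof of Lemma 1.** Fix a vector $a$, and put $\xi_i=a^T\zeta_i$ and $\tau_i^2=E\xi_i^2$. Let $M_i$ be the symmetric $n_i\times n_i$ matrix with zero diagonal and $(j,k)$ entry $a^TZ^*_{ijk}$ for $j<k$. By (C2), the sequences $\|X_i\|^2$, $\|M_i\|^2$, and $\tau_i^2$ have convergent averages. For each of them, the sum over $i\le m$ is therefore $O(m)$ and the maximum is $o(m)$.

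Since $\xi_i$ is the centered version of $\eta_i^TM_i\eta_i/2$,

$$\xi_i=\tfrac12\mathrm{tr}\{Z_i^TM_iZ_i(\gamma_i\gamma_i^T-\Sigma_o)\}+\gamma_i^TZ_i^TM_i\varepsilon_i+\tfrac12\varepsilon_i^TM_i\varepsilon_i. \tag{A.1}$$

The first and last terms are $E(\xi_i\mid\gamma_i)$ and $E(\xi_i\mid\varepsilon_i)$. As $\gamma_i$ and $\varepsilon_i$ are independent, the three terms are square integrable and uncorrelated; this is the decomposition of Hoeffding (1948). The middle term has variance $\sigma_\varepsilon^2E\|M_iZ_i\gamma_i\|^2$, which is thus at most $\tau_i^2$. Hence

$$\sum_iE\|M_i\eta_i\|^2\le\sum_i\big(\tau_i^2/\sigma_\varepsilon^2+\sigma_\varepsilon^2\|M_i\|^2\big)=O(m). \tag{A.2}$$

By (C2) and Chebyshev's inequality, $\delta=\widetilde\beta-\beta_o=(\sum_iX_i^TX_i)^{-1}\sum_iX_i^T\eta_i$ is $O_p(m^{-1/2})$. The residual vectors are $\eta_i-X_i\delta$, so the normal equations for $\widetilde\kappa$ give

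$$\sqrt m\,a^TA_{2m}W=\sum_i\xi_i-\delta^T\sum_iX_i^TM_i\eta_i+\tfrac12\delta^T\Big(\sum_iX_i^TM_iX_i\Big)\delta. \tag{A.3}$$

By independence and (A.2),

$$E\Big\|\sum_iX_i^TM_i\eta_i\Big\|^2\le\max_i\|X_i\|^2\sum_iE\|M_i\eta_i\|^2=o(m^2).$$

Also $\|\sum_iX_i^TM_iX_i\|\le\max_i\|M_i\|\sum_i\|X_i\|^2=o(m^{3/2})$. The last two terms of (A.3) are therefore $o_p(\sqrt m)$, while $\sum_i\xi_i=O_p(\sqrt m)$. Since $a$ is arbitrary and $A_{2m}\to A_2$, the lemma follows. ∎

**Proof of Lemma 2.** By Lemma 1, the Cramér–Wold device, and Lindeberg's theorem, it suffices to check Lindeberg's condition for the $\xi_i$ under (C3). Since $\sum_i\tau_i^2=O(m)$ and $\max_i\tau_i^2=o(m)$, it is enough that the variables $\xi_i^2/\tau_i^2$ with $\tau_i>0$ be uniformly integrable.

The square-integrable polynomials of degree at most two in a given random vector have a finite orthonormal basis $\{f_l\}$. By the Cauchy–Schwarz inequality, each such polynomial satisfies $f^2\le(Ef^2)\sum_lf_l^2$. This settles the first alternative in (C3). It also handles the first term of (A.1) under the second alternative.

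For the other two terms, write $\gamma_i=\Gamma g_i$, where the $g_i$ are iid with mean zero and identity covariance. These terms split into at most $q+1$ uncorrelated pieces: one for each coordinate of $g_i$, and $\varepsilon_i^TM_i\varepsilon_i/2$. After division by $\tau_i$, each piece has the form $f=\sum_{j<k}c_{jk}x_jx_k$ with $\sum c_{jk}^2\le1$. Here the $x_j$ are independent and standardized, with laws from a fixed finite list.

Obtain $f_K$ by replacing each $x_j$ with the centered version $x_j'$ of $x_jI(|x_j|\le K)$. The differences $x_jx_k-x_j'x_k'$ are uncorrelated, so $E(f-f_K)^2\to0$ as $K\to\infty$, uniformly in $f$. For independent centered variables bounded by $2K$, the moment inequality of Whittle (1960) states that $Ef_K^4\le c_0K^8(\sum c_{jk}^2)^2$, with $c_0$ an absolute constant. Since $P(|f|>y)\le y^{-2}$,

$$E\{f^2I(|f|>y)\}\le2E(f-f_K)^2+2c_0^{1/2}K^4/y .$$

Letting $y\to\infty$ and then $K\to\infty$ shows that the squares of the pieces are uniformly integrable. The number of pieces is bounded, so the same holds for $\xi_i^2/\tau_i^2$. ∎

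**Proof of Theorem 1.** Put $R=\sqrt m(\widehat\kappa-\widetilde\kappa)$. For $t\le b$, we have $\widetilde\sigma_{tt}\to\sigma_{tt,o}>0$ in probability. Since $\widehat d_t\ge0$,

$$|\widehat d_t-1|\le|\widehat d_t^{\,2}-1|=\frac{|R_{tt}|}{\sqrt m\,|\widetilde\sigma_{tt}|}\le O_p(m^{-1/2})\|R\|_m . \tag{A.4}$$

Let $D_o$ have diagonal entries $1$ on $S$ and $0$ elsewhere. Because $\Pi\kappa_o=0$, we have $\sqrt m\{\mathrm{vech}(D_o\widetilde\Sigma D_o)-\widetilde\kappa\}=-\Pi W$. By (3.1), (A.4), and $\lambda=O(\sqrt m)$, the inequality $Q_R(\widehat D)\le Q_R(D_o)$ yields

$$\|R\|_m^2\le\|\Pi W\|_m^2+\lambda\sum_{t\le b}(1-\widehat d_t)\le O_p(1)+O_p(1)\|R\|_m .$$

Hence $R=O_p(1)$, and $\sqrt m(\widehat\kappa-\kappa_o)=R+W=O_p(1)$. ∎

**Proof of Theorem 2.** By Theorem 1 or by hypothesis, $R=O_p(1)$. The bound (A.4) does not use minimality, so $\widehat d_t=1+O_p(m^{-1/2})$ for $t\le b$.

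For any $t$, multiplying $\widehat d_t$ by a factor $x$ near $1$ keeps it nonnegative. The derivative of (3.1) in $x$ therefore vanishes at $x=1$, which is the identity

$$\lambda\widehat d_t=-2\sqrt m\,R^TA_{2m}\,\mathrm{vech}(U_t\widehat\Sigma+\widehat\Sigma U_t),\qquad t=1,\ldots,q. \tag{A.5}$$

(a) Let $t>b$. From (A.5),

$$\lambda\widehat d_t\le O_p(1)\max_s\sqrt m\,|\widehat\sigma_{st}| .$$

Column $t$ of $\Sigma_o$ is zero, so the right side is $O_p(1)$ by root-$m$ consistency. Thus all of $\widehat d_1,\ldots,\widehat d_q$ are $O_p(1)$. Substituting $\sqrt m\,\widehat\sigma_{st}=\widehat d_s\widehat d_tW_{st}$ into the same bound gives

$$\lambda\widehat d_t\le O_p(1)\,\widehat d_t .$$

Since $\lambda\to\infty$, this forces $\widehat d_t=0$ with probability tending to one.

(b) For $t\le b$, divide (A.5) by $\sqrt m$. Since $\lambda/\sqrt m\to0$, $A_{2m}\to A_2$, and $\widehat\Sigma\to\Sigma_o$ in probability, we get $J^TA_2R=o_p(1)$. That is, $CR=o_p(1)$.

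Let $h=\sqrt m(\widehat\psi_S-\widetilde\psi_S)$, so that $h_t=\sqrt m\,\widetilde\psi_t(\widehat d_t-1)=O_p(1)$. For $s,t\in S$,

$$R_{st}=\sqrt m\,\widetilde\sigma_{st}(\widehat d_s\widehat d_t-1)=\sigma_{st,o}\Big(\frac{h_s}{\psi_{s,o}}+\frac{h_t}{\psi_{t,o}}\Big)+o_p(1)=(Jh)_{st}+o_p(1).$$

For all other pairs, part (a) gives $R_{st}=-W_{st}$ with probability tending to one. Therefore

$$R=Jh-\Pi W+o_p(1). \tag{A.6}$$

Multiplying by $C$ gives $h=C\Pi W+o_p(1)$. Adding $\sqrt m(\widetilde\psi_S-\psi_{S,o})=GW+o_p(1)$ proves the expansion, and (2.1) gives the normal limit. ∎

**Proof of Proposition 1.** The vector $\overline\kappa$ is the $\|\cdot\|_m$-projection of $\widetilde\kappa$ onto a closed convex set containing $\kappa_o$. Hence $\|\overline W\|_m\le\|W\|_m=O_p(1)$.

Keep $R=\sqrt m(\widehat\kappa-\widetilde\kappa)$. The bound in (A.4) becomes $O_p(m^{-1/2})(\|R\|_m+1)$, and the vector $-\Pi W$ at $D_o$ becomes $\overline W-W-\Pi\overline W=O_p(1)$. So Theorem 1 follows as before. Identity (A.5) is unchanged. It gives part (a), with $\overline W_{st}$ in place of $W_{st}$, and it gives $CR=o_p(1)$.

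With $h=\sqrt m(\widehat\psi_S-\overline\psi_S)$, equation (A.6) becomes

$$R=Jh-\Pi\overline W+(\overline W-W)+o_p(1).$$

Multiplying by $C$, solving for $h$, and adding $G\overline W$ gives (3.4). ∎
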